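# Frozen Attention Makes Multiplication Cheap and ReLU Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are often used with frozen encoder blocks, so that only the maps entering and leaving the encoder are trained. Fang, Ouyang, Zhou and Cheng proved that such a model generates every polynomial exactly. Their model, however, has exponential size even for a product of $d$ variables. In this work, we measure the cost of freezing against the complexity of the target. We construct one frozen encoder that generates every polynomial in $d$ variables computable with $s$ multiplications, using $O(ds^2)$ tokens, $O(s+d)$ blocks and $O(ds(s+d))$ free parameters. For fixed $d$, all three orders are optimal among models of polynomial size. The construction also gives a VP-complete family under homogeneous linear projections, whose existence was left open by Dutta, Gesmundo, Ikenmeyer, Jindal and Lysikov. The improvement does not extend to piecewise linear targets. To reach zero approximation error on ReLU networks with $r$ units, a frozen model of this type needs at least $2^r$ free parameters, however large its encoder is. For fixed $d$, this order is attained.

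## 1 Introduction

The transformer [17] is a standard architecture in language and vision, and most of its weights lie in its blocks. Experiments show that several algorithmic tasks can be learned with these blocks left at their initial values [19]. This raises the question of how much expressive power is lost when the blocks are not trained.

We first recall some theoretical progress. Universality of trained transformers is proved in [18], and hard attention is used in [4] to multiply and to approximate piecewise polynomials. Fang, Ouyang, Zhou and Cheng [3] show that $q$ fixed blocks, placed between a trained linear map and a trained readout, generate all polynomials of degree $q$ with no error. More recently, fixed transformers have been shown to simulate other transformers through a trained embedding [6], to approximate functions through a prompt [5], and to evaluate arithmetic circuits written in their input [2].

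The construction in [3] uses $\binom{d-1+q}{q}$ tokens, however simple the target is. A trained encoder can do much better by storing a short program for the target in its weights. A frozen encoder cannot do this, and in the model of [3] it cannot read the constants of the program from its input either. It receives only linear forms in $x$, so a constant $a$ reaches it only as a multiple such as $ax_j$.

In this paper, we determine when this obstacle can be overcome. Our contributions are the following.

- We construct a frozen encoder that generates all polynomials computable with $s$ multiplications, and we prove lower bounds that match it for fixed $d$.
- We deduce that a trained transformer whose output is a polynomial can be replaced by a frozen one at polynomial cost. We also settle the VP case of an open question in [1].
- We prove that ReLU networks with $r$ units require $\Theta(2^r)$ free parameters for fixed $d$. The hard family needs only $r$ parameters when the blocks are trained.
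- With fewer readout weights, we give an explicit lower bound on the approximation error. It is doubly exponentially small in the number of blocks, and this form of decay is attained.

## 2 Transformer Structures

In this section, we recall the model of [3] and define the target classes. We write $v[i]$ for the $i$-th entry of a vector, $\sigma(u)=\max\{u,0\}$ for the ReLU, and $\chi(u)=\mathbf 1\{u>0\}$ for the step function.

### 2.1 Data Pre-processing

An input $x\in\mathbb R^d$ is mapped to $t=Fx\in\mathbb R^n$. The $n$ tokens are
$$z_i=[\,t_i,\ e_i,\ \underbrace{0,\dots,0}_{p},\ 1\,]^\top\in\mathbb R^{n+p+2},$$
where $e_i$ is the $i$-th unit vector of $\mathbb R^n$. We call the $p$ zeros *storage entries*, and a group of them a *register*.

In [3], $p$ equals the degree of the target and the rows of $F$ have norm at most $1$. We leave both unrestricted, which strengthens the lower bounds. Remark 3.6 restores the normalization in our construction for polynomials.

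### 2.2 Encoder Blocks

A block has query and key matrices $W^Q,W^K$ with $n+1$ rows, a square value matrix $W^V$, and a fully connected layer with two hidden units. It computes the scores $\alpha_{ij}=\langle W^Qz_i,W^Kz_j\rangle$. Token $i$ selects the index $j(i)$ with the largest score, taking the smallest index in a tie. The update is
$$\hat z_i=z_i+\alpha_{i,j(i)}W^Vz_{j(i)},\qquad z_i'=\hat z_i+W_2\,\sigma(W_1\hat z_i+b_1)+b_2 .$$
Let $\Phi(t)$ be the concatenation of all tokens after $\ell$ blocks. The output of the model is
$$\mathcal C(x)=\beta\cdot\Phi(Fx)+b .$$

In a *frozen model*, all weights of the blocks are fixed real numbers. The *free parameters* are $b$ and designated entries of $F$ and $\beta$. The other entries of $F$ and $\beta$ are zero. The model *generates* a class of functions if each member equals $\mathcal C$ on the unit ball for some values of the free parameters. Our exact constructions in fact give equality on all of $\mathbb R^d$.

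### 2.3 Target Functions

A *program* is a sequence of functions $g_1,g_2,\dots$ of $x$. Each $g_k$ is either $uv$ or $\sigma(u)$, where $u$ and $v$ are affine functions of $x,g_1,\dots,g_{k-1}$ with arbitrary real coefficients. The output is an affine function of $x$ and the $g_k$.

Let $\mathcal G(d,s,r)$ be the class of outputs of programs with at most $s$ multiplications and $r$ ReLUs. Then $\mathcal G(d,s,0)$ contains every polynomial that has an arithmetic circuit with $s$ product gates, and its degrees reach $2^s$. The class $\mathcal G(d,0,r)$ consists of the ReLU networks with $r$ units and skip connections.

## 3 Main Results

We begin with two lemmas. The first describes what fixed blocks can compute from $t$.

**Lemma 3.1.** *Let $n\ge2$ be a power of two. There are $1+\log_2n$ blocks with weights in $\{-1,0,1\}$ that write the whole vector $t$ into a register $T$ of every token. Moreover, let $u$ and $v$ be fixed affine functions of storage entries on which all tokens agree. Then one block can write $uv$, or $\chi(u)$, into an unused storage entry of every token.*

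**Remark 3.2.** Since $\sigma(u)=u\chi(u)$, an encoder can run any one program. A trained encoder therefore generates $\mathcal G(d,s,r)$, for $s+r\ge1$, with at most $2d$ tokens and $O((s+r)(s+r+d))$ trained weights. This is the benchmark for frozen models.

The second lemma is the main idea of the construction. Given $d,s\ge1$, put $m=2s$ and
$$I=\{0\}\cup\{(k,i):1\le i<k\le m+1\}.$$
Take vectors of variables $X_1,\dots,X_d$, each indexed by $I$. Take also scalar variables $G_{kj}$ for $k\le m+1$ and $j\le d$, variables $H_{ki}$ for $(k,i)\in I$, and one variable $Y$. Define vectors $U_1,\dots,U_{m+1}$, indexed by $I$, and a polynomial $\Psi$ by
$$U_k=\sum_{j=1}^dG_{kj}X_j+\sum_{i<k}\big(H_{ki}+U_i[(k,i)]\big)\,U_i,\qquad \Psi=Y+U_{m+1}[0].\tag{1}$$
Since $|I|\le4s^2$, the number of variables is $N=(d+1)|I|+(m+1)d\le11ds^2$.

**Lemma 3.3.** *For every $Q\in\mathcal G(d,s,0)$ there is a matrix $F\in\mathbb R^{N\times d}$ such that*
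$$Q(x)=Q(0)+\Psi(Fx),\qquad x\in\mathbb R^d .$$
*The nonzero entries of $F$ lie in a fixed set of at most $8ds^2+3d^2s$ positions. The same holds over $\mathbb C$.*

**Remark 3.4.** In the proof, $U_i$ is one intermediate result multiplied by the vector of *all* constants of a rewritten program. One entry of $U_i$ supplies the constant needed at the current step. The other factor $U_i$ passes the whole vector on to later steps, so no constant is ever needed by itself.

We now state the main theorem on polynomials.

**Theorem 3.5.** *For all $d,s\ge1$, there is a frozen model that generates $\mathcal G(d,s,0)$ with*
$$n\le22ds^2,\qquad p\le2n,\qquad \ell=4s+d+1+\log_2n,$$
*and at most $8ds(s+d)$ free parameters. All weights of its blocks lie in $\{-1,0,1\}$.*

**Remark 3.6.** For targets of degree at most $q$, we can require the rows of $F$ to have norm at most $1$. This leaves $n$ unchanged, multiplies $p$ and $\ell$ by at most $q$, and adds at most $q$ free parameters. The fixed weights become integers of absolute value at most $q$. The proof follows that of Theorem 3.5.

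The dependence on $s$ cannot be improved.

**Theorem 3.7.** *Let $d,s\ge1$, and suppose that a frozen model generates $\mathcal G(d,s,0)$.*

1. *It has at least $s\log_32$ blocks.*
2. *It has at least $c\,s(s+d)$ free parameters, where $c>0$ is an absolute constant.*
3. *Let $k\in\mathbb N$, and let $s$ be sufficiently large in terms of $k$. If the model has at most $s^k$ free parameters, then it has at least $s^2/(20k^2)$ tokens.*

The construction has two direct consequences.

**Corollary 3.8.** *Given $d,n_0,p_0,\ell_0$, put $s=\ell_0n_0(2n_0+p_0+3)$. The frozen model of Theorem 3.5 generates every polynomial that agrees on a ball with the output of some transformer with $n_0$ tokens, $p_0$ storage entries, $\ell_0$ blocks and arbitrary weights.*

Recall that VP consists of the sequences of complex polynomials whose number of variables, degree and circuit size are polynomially bounded. For $q\ge1$, let $\Psi_{s,q}$ be the homogeneous part of degree $q$ of $\Psi$ with $d=s$. Put $\Psi_{s,0}=1$.

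**Corollary 3.9.** *The family $(\Psi_{s,q})$ is VP-complete under homogeneous linear projections, in the sense of [1, Definition 4.1]. That is:*

1. *Every linear combination of $\Psi_{s,0},\dots,\Psi_{s,q}$ has number of variables and circuit size polynomial in $s$ and $q$.*
2. *For every $(Q_k)\in\mathrm{VP}$ there are a polynomially bounded $s(k)$ and linear maps $F_k$ such that the part of degree $q$ of $Q_k$ equals $\Psi_{s(k),q}\circ F_k$ for all $q\ge1$.*

Next we show where the improvement stops. For $\theta\in[0,1]^r$, define $f_\theta\in\mathcal G(1,0,r)$ by
$$y_0=1-2x,\qquad y_k=3|y_{k-1}|+\theta_ky_{k-1}-1,\qquad f_\theta(x)=y_r.\tag{2}$$
Each step uses one ReLU, because $|y|=2\sigma(y)-y$. By Lemma 3.1, two tokens and $O(r)$ blocks generate this family if $r$ weights inside the blocks are trained.

**Theorem 3.10.** *Let $r\ge1$. Consider a frozen model with $n$ tokens, $\ell$ blocks and at most $2^r-2$ free entries in $\beta$. There is $\theta\in[0,1]^r$ such that, for all values of the free parameters,*
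$$\sup_{x\in[0,1]}|\mathcal C(x)-f_\theta(x)|>\big(44^r(4n)^{n\ell}\big)^{-(3^\ell+4^r)} .$$

**Remark 3.11.** Thus zero approximation error, even as an infimum, requires at least $2^r$ free parameters in $\beta$ and $b$ together. Enlarging $F$ or the encoder does not help. For exact generation, the same bound holds for softmax encoders with ReLU layers and any number of heads, as we show after the proof.

Both the threshold $2^r$ and the doubly exponential form of the error are sharp.

**Theorem 3.12.**

1. *For $d,s,r\ge1$, a frozen model with $O(2^rds(s+d))$ free parameters generates $\mathcal G(d,s,r)$.*
2. *For $r,J\ge1$, there is a frozen model with $O(r)$ tokens, $2J+O(r)$ blocks and $r+5$ free parameters, two of them in $\beta$, that approximates every $f_\theta$ on $[0,1]$ within $C_r(3/4)^{2^J}$. Here $C_r$ depends only on $r$.*

**Remark 3.13.** Let $W(d,s,r)$ be the least number of free parameters of a frozen model that generates $\mathcal G(d,s,r)$. Theorem 3.10 applies in any dimension by restriction to a coordinate axis. Hence, for $d,s,r\ge1$ and absolute constants $c,C>0$,
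$$c\,\big(2^r+s(s+d)\big)\le W(d,s,r)\le C\,2^r\,ds(s+d).$$
For fixed $d$, the theorems give $W(d,s,0)=\Theta(s^2)$ and $W(d,0,r)=\Theta(2^r)$.

## 4 Comparison and Discussion

In this section, we compare our results with the closest work on fixed transformers and on universal circuits.

Liu, Andoni and Hsu [6] construct fixed softmax transformers that simulate all transformers of a given shape through a linear embedding. For one head and attention layers alone, their embedding dimension is linear in the depth. With several heads, residual connections or bias-free gated feed-forward layers, their bounds are exponential in the depth. They prove an exponential lower bound for simulations that reproduce the attention matrices of the target. They also observe that a fixed model cannot reproduce an arbitrary output bias at the zero input.

There are three main differences. First, they study sequence-to-sequence maps, while we study the regression model of [3], so neither set of results contains the other. Second, Corollary 3.8 has polynomial overhead in the presence of residual connections and biases, provided the output is a polynomial. Third, Theorem 3.10 assumes nothing about how the target is simulated, and it bounds the approximation error. Its proof extends their observation about the zero input: we continue each of the $2^r$ linear pieces of the target to the origin and obtain $2^r$ independent constraints.

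Universal circuits [16, 10] receive a description of the target through constant inputs or edge labels. Such constants would be available here if the pre-processing were $Fx+f_0$ with a trained bias $f_0$. The coefficients of a program could then be tokens, and Lemma 3.1, applied to steps of the form $uv+\sigma(w)$, would give $O((s+r)(s+r+d))$ free parameters. Our results therefore measure the effect of omitting this bias, as [3] does. The loss is at most a factor $O(d)$ for polynomials, and it is exponential for ReLU networks.

Linear substitutions without constants are also the reductions of padding-free geometric complexity theory. Dutta, Gesmundo, Ikenmeyer, Jindal and Lysikov [1] give a family that is complete for formulas under these reductions. In their Section 4.2 they ask whether complete families exist for VP or VNP. Their Lemma 6.2 removes constant terms from a computation, and we use this idea. For formulas they then push the remaining scalars to the leaves, while for circuits the scalars stay on the edges. Recursion (1) is the new step, which moves those scalars to the inputs at polynomial cost. We do not settle the case of VNP.

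Our lower bounds use several classical tools. These are the evaluation scheme of Paterson and Stockmeyer [9], dimension over a subfield in the spirit of Shoup and Smolensky [12], and a weak form of the Remez inequality [11]. The family (2) is a perturbation of the sawtooth functions of Telgarsky [15].

## 5 Examples: Generating Structured Functions

We illustrate the bounds on three kinds of targets.

**Products.** The encoder of [3] outputs a sum of $n$ univariate polynomials in linear forms. If this sum is $x_1\cdots x_d$, then that monomial is a linear combination of $n$ powers of degree $d$. Its partial derivatives of order $\lfloor d/2\rfloor$ then span a space of dimension at most $n$. This standard argument [8] gives $n\ge\binom d{\lfloor d/2\rfloor}$, even with the best choice of $F$. Theorem 3.5 uses at most $22d^3$ tokens.

**Determinants.** For the $k\times k$ determinant, the same argument gives $n\ge\binom k{\lfloor k/2\rfloor}^2$ for the encoder of [3]. The determinant has division-free circuits of polynomial size [7], so our model has polynomial size. By Remark 3.6, both examples remain polynomial with normalized rows.

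**Iterated maps.** Composing $r$ parabolas $y\mapsto3y^2+\theta_ky-1$ gives a polynomial of degree $2^r$. The construction in [3] uses $2^r$ blocks, while ours uses $O(r)$ blocks and $O(r^2)$ free parameters. Replacing $y^2$ by $|y|$ gives the maps in (2), for which every frozen model needs at least $2^r$ free parameters.

## 6 Proof of Main Results

In all constructions the fully connected layers have zero weights. We specify a block by its query, its key and its value map. Queries and keys are padded with zeros to length $n+1$.

**Proof of Lemma 3.1.** In the first block, take the query $(t_i-1,e_i)$ and the key $(1,e_j)$. Let the value map send $e_j$ to the register $T$. The score is $t_i-1+\delta_{ij}$, so token $i$ selects itself with score $t_i$ and obtains $T=t_ie_i$.

For $h=0,\dots,\log_2n-1$, use a block with query $e_{i+2^h}$ and key $e_j$, where indices are taken modulo $n$. Its value map sends $T$ to $T$. Token $i$ selects token $i+2^h$ with score $1$. By induction it then holds $\sum_{0\le a<2^{h+1}}t_{i+a}e_{i+a}$. After the last of these blocks, every token has $T=t$.

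To write $uv$, take the query $1$ and the key $u$, and let the value map send $v$ to the unused entry. All keys agree and all values agree, so every token receives $uv$.

To write $\chi(u)$, take the query $(1,-u)$, the key $(1,e_j[1])$ and the value $1-e_j[1]$. Token $1$ has score $1-u$, and every other token has score $1$. If $u\le0$, token $1$ is selected and $0$ is written. If $u>0$, token $2$ is selected and $1$ is written. ∎

**Proof of Lemma 3.3.** The identity $4uv=(u+v)^2-(u-v)^2$ replaces $s$ multiplications by $m=2s$ squarings. Hence there are polynomials $y_1,\dots,y_{m+1}$, with $y_{m+1}=Q$, such that each $y_k$ is an affine function of $x$ plus a linear combination of $y_1^2,\dots,y_{k-1}^2$.

Write $y_k=c_k+\lambda_k+u_k$, where $c_k$ is a constant, $\lambda_k$ is a linear form, and $u_k$ collects the terms of degree at least two. The terms of degree at least two in $y_i^2$ sum to $2c_iu_i+(\lambda_i+u_i)^2$. By induction on $k$, it follows that $u_k$ is a linear combination of the squares $(\lambda_i+u_i)^2$ with $i<k$. So there are scalars $a_{ki}$ with
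$$u_k=\sum_{i<k}a_{ki}(\lambda_i+u_i)^2,\qquad k=1,\dots,m+1.\tag{3}$$

Define $a\in\mathbb R^I$ by $a[0]=1$ and $a[(k,i)]=a_{ki}$. Choose linear forms $g_{kj}$ such that $\sum_jg_{kj}x_j=\sum_{i<k}a_{ki}\lambda_i^2$. Let $F$ be the matrix of the linear substitution
$$X_j=x_j\,a,\qquad G_{kj}=g_{kj},\qquad H_{ki}=2a_{ki}\lambda_i,\qquad Y=\lambda_{m+1}.$$

We claim that $U_k=u_k\,a$ for every $k$. If this holds for all $i<k$, then $U_i[(k,i)]=a_{ki}u_i$. By (1) and (3),
$$U_k=\sum_{i<k}\Big(a_{ki}\lambda_i^2+(2a_{ki}\lambda_i+a_{ki}u_i)\,u_i\Big)\,a=u_k\,a .$$
This proves the claim, and so $\Psi(Fx)=\lambda_{m+1}+u_{m+1}=Q(x)-Q(0)$.

Each row of $F$ belonging to $X_j$ uses only column $j$, and each other row uses at most $d$ columns. The number of positions is at most $2d|I|+(m+1)d^2\le8ds^2+3d^2s$. The argument is unchanged over $\mathbb C$. ∎

**Proof of Theorem 3.5.** Let $n$ be the least power of two with $n\ge N$. Then $m+1\le n\le22ds^2$. Identify the first $N$ coordinates of $t$ with the variables of $\Psi$, and let the remaining rows of $F$ be zero. By Lemma 3.1, every token holds these variables in $T$. We add two registers $U$ and $S$, both indexed by $I$, so that $p=n+2|I|\le2n$. Token $k\le m+1$ will accumulate $U_k$ in its register $U$.

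For each $j=1,\dots,d$, use a block in which token $k$ has query $e_k$. The key is $(G_{1j},\dots,G_{m+1,j})$, and the value map sends $X_j$ to $U$. Keys and values are read from $T$, so they agree across tokens. Token $k\le m+1$ thus receives $G_{kj}X_j$.

Next perform rounds $i=1,\dots,m$, each consisting of two blocks.

(a) The query is $1$, the key of token $j$ is $e_j[i]$, and the value map sends $U-S$ to $S$. Every token selects token $i$ with score $1$. All tokens have the same $S$ before this block. After it, every $S$ therefore equals the register $U$ of token $i$.

(b) Token $k$ has query $e_k$. The $k$-th entry of the key is $H_{ki}+S[(k,i)]$ for $i<k\le m+1$, and zero otherwise. The value map sends $S$ to $U$. Keys and values again agree across tokens. So token $k$ receives $(H_{ki}+S[(k,i)])S$ if $i<k\le m+1$, and nothing otherwise.

By induction and (1), token $i$ holds $U_i$ when round $i$ starts, and token $m+1$ holds $U_{m+1}$ at the end. Take $F$ from Lemma 3.3. Put readout weight $1$ on the entries $Y$ and $U[0]$ of token $m+1$, and let $b=Q(0)$. Then $\mathcal C=Q$ on $\mathbb R^d$.

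There are $1+\log_2n+d+2m$ blocks, all with weights in $\{-1,0,1\}$. The number of free parameters is at most $8ds^2+3d^2s+3\le8ds(s+d)$. ∎

To obtain Remark 3.6, run the last $d+2m$ blocks once for each $\tau=1,\dots,q$. Each run uses new registers $U,S$ and reads $\tau T$ in place of $T$. Replace $F$ by $\delta F$, where $\delta>0$ is small enough to normalize the rows. The runs give
$$\Psi(\tau\delta Fx)=Q(\tau\delta x)-Q(0).$$
As a function of $\tau$, this is a polynomial of degree at most $q$ that vanishes at $0$. Its value at $\tau=1/\delta$ is therefore a linear combination of its values at $1,\dots,q$, with coefficients independent of $x$. The readout forms this combination from $Y$ and the $q$ entries $U[0]$.

The remaining proofs use the following description of an arbitrary encoder. A *pattern* $\nu$ records, for each block and token, the selected index and which of the two ReLUs have a positive argument. There are at most
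$$\Lambda=(4n)^{n\ell}$$
patterns. Imposing the choices in $\nu$ on every input defines a polynomial map $\Phi_\nu(t)$, whose coefficients are integer polynomials in the weights. Its degree is at most $3^\ell$, since a block at most triples the degree. The set of inputs with pattern $\nu$ is semialgebraic, and $\Phi=\Phi_\nu$ on it.

Suppose that $\mathcal C$ equals a polynomial $Q$ on a ball. Some pattern $\nu$ occurs on a subset of positive measure, and hence
$$Q(x)=\beta\cdot\Phi_\nu(Fx)+b\quad\text{identically in }x.\tag{4}$$

**Proof of Theorem 3.7.** The class contains $x_1^{2^s}$. So (4) gives $3^\ell\ge2^s$, which proves the first assertion.

We next recall the scheme of [9]. Given $y$, compute $y^2,\dots,y^h$ and then $y^{2h},y^{3h},\dots,y^{h^2}$. Any polynomial of degree less than $h^2$ has the form $\sum_{0\le j<h}y^{jh}B_j(y)$ with $\deg B_j<h$. Thus $3h-3$ multiplications compute both this polynomial and $y^{h^2}$.

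It follows that $\mathcal G(d,s,0)$ contains a linear space of dimension $\lfloor s/3\rfloor^2$. It also contains the space of quadratic forms $\sum_{j\le\min(s,d)}x_j\lambda_j(x)$, where the $\lambda_j$ are linear forms. This space has dimension at least $d\min(s,d)/2$. The larger of these two dimensions is at least $c\,s(s+d)$. If the model has $W$ free parameters, then by (4) each space is covered by finitely many polynomial images of $\mathbb R^W$. Its dimension is therefore at most $W$. This proves the second assertion.

For the third assertion, put $h=\lfloor s/(3k)\rfloor$ and $D=h^2$. Let $\mathbb K$ be the countable field generated over $\mathbb Q$ by the weights of the blocks. Choose polynomials $A_0,\dots,A_{k-1}$ of degree $D-1$, with constant term $1$, whose other $k(D-1)$ real coefficients are algebraically independent over $\mathbb K$. By the scheme above,
$$Q(x)=\prod_{i=0}^{k-1}A_i\big(x_1^{D^i}\big)$$
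needs at most $3hk\le s$ multiplications. By uniqueness of expansions in base $D$, every product of one coefficient from each $A_i$ is a coefficient of $Q$.

Set $x_2=\dots=x_d=0$ in (4), and let $\mathbb L$ be obtained from $\mathbb K$ by adjoining the first column of $F$. All coefficients of $Q$ lie in the $\mathbb L$-linear span of $b$ and the free entries of $\beta$. This span has dimension at most $s^k$.

Suppose that $n<D/2$. The transcendence degree of $\mathbb L$ over $\mathbb K$ is at most $n$. After discarding at most $n$ of the chosen coefficients, the rest are thus algebraically independent over $\mathbb L$. From each $A_i$, pick either its constant term or a remaining coefficient. The products are distinct monomials in algebraically independent numbers. They give at least $(D-n)^k$ coefficients of $Q$ that are linearly independent over $\mathbb L$.

Hence $s^k\ge(D/2)^k$, which is false for large $s$. We conclude that $n\ge D/2\ge s^2/(20k^2)$ for large $s$. ∎

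**Proof of Corollary 3.8.** Apply (4) to the given transformer. Once the pattern is fixed, a token in one block uses $n_0+1$ multiplications for its selected score and $n_0+p_0+2$ to multiply that score by the value vector. All other operations are affine. So the polynomial lies in $\mathcal G(d,s,0)$, and Theorem 3.5 applies. ∎

**Proof of Corollary 3.9.** For $d=s$, recursion (1) is a circuit of size $O(s^4)$ in at most $11s^3$ variables. If a polynomial has a circuit of size $M$, then its homogeneous parts up to degree $q\ge1$ together have a circuit of size $O(q^2M)$ [14]; see also [13]. This gives the first assertion.

For the second, let $s(k)$ bound the number of variables of $Q_k$ and the number of binary product gates in a circuit for it. Lemma 3.3 over $\mathbb C$ gives $Q_k-Q_k(0)=\Psi\circ F_k$. Since $F_k$ is linear, we may compare homogeneous parts. ∎

For Theorem 3.10 we need a weak Remez inequality, which we prove for completeness.

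**Lemma 6.1.** *Let $P$ be a real polynomial of degree at most $D$, where $D\ge1$. Suppose that $|P|\le\varepsilon$ on a subset of $[0,1]$ of measure at least $\mu>0$. Then the absolute values of the coefficients of $P$ sum to at most $(11/\mu)^D\varepsilon$.*

**Proof.** The set $A=\{z\in[0,1]:|P(z)|\le\varepsilon\}$ is compact. Let $z_0=\min A$, and let $z_{i+1}$ be the least point of $A$ that is at least $z_i+\mu/D$. The points $z_0,\dots,z_D$ exist. Otherwise $A$ would be a compact subset of a union of at most $D$ intervals $[z_i,z_i+\mu/D)$, and its measure would be less than $\mu$.

Interpolate $P$ at these points. The numerator of the $i$-th Lagrange polynomial has absolute coefficient sum at most $2^D$. Its denominator has absolute value at least $(\mu/D)^Di!\,(D-i)!$. Summing over $i$ gives the bound $\varepsilon(4D/\mu)^D/D!\le(4e/\mu)^D\varepsilon$, and $4e<11$. ∎

**Proof of Theorem 3.10.** Put $R=2^r$ and $D=3^\ell$.

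*Step 1: the linear pieces.* For either sign $w_k$, the map $y\mapsto(y+1)/(\theta_k+3w_k)$ sends $[-1,1]$ into $w_k[0,1]$. It inverts the corresponding branch of the $k$-th map in (2). Composing these inverses gives, for each $w\in\{\pm1\}^r$, an interval $J_w\subset[0,1]$ on which $|y_{k-1}|=w_ky_{k-1}$ for all $k$. The function $f_\theta$ maps $J_w$ affinely onto $[-1,1]$, with slope at most $2\cdot4^r$ in absolute value. Hence $|J_w|\ge4^{-r}$.

Let $c_w(\theta)$ be the value at $x=0$ of this affine piece. It is given by the recursion
$$c_\emptyset=1,\qquad c_{w\pm}=(\theta_k\pm3)c_w-1\quad\text{for words }w\text{ of length }k-1.$$

*Step 2: the intercepts determine all multilinear monomials.* The recursion gives
$$c_w=\tfrac16(c_{w+}-c_{w-}),\qquad \theta_kc_w=\tfrac12(c_{w+}+c_{w-})+1 .$$
By the first identity, $1$ is a linear combination of the $c_w$ with $w$ of length $k$, with absolute coefficient sum $3^{-k}$. Using both identities and induction, every multilinear monomial in $\theta_1,\dots,\theta_k$ is such a combination, with absolute coefficient sum at most $\prod_{i=1}^k(1+3^{-i})<2$.

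From now on take $\theta_k=z^{2^{k-1}}$ with $z\in[0,1]$. The multilinear monomials become $1,z,\dots,z^{R-1}$. So there is a fixed $R\times R$ matrix $M$, with absolute row sums at most $2$, such that
$$M\,(c_w(\theta))_w=(1,z,\dots,z^{R-1})^\top.\tag{5}$$

*Step 3: the intercepts of the model lie in finitely many proper subspaces.* Put $\varepsilon=(44^r\Lambda)^{-(D+R^2)}$. Suppose, for a contradiction, that for every $z$ some values of the free parameters give error at most $\varepsilon$. Fix $z$ and such values.

For each $w$, some pattern $\nu_w$ occurs on a subset of $J_w$ of measure at least $4^{-r}/\Lambda$. Apply Lemma 6.1 to the difference between $\beta\cdot\Phi_{\nu_w}(Fx)+b$ and the affine piece of $f_\theta$ on $J_w$. The constant coefficient satisfies
$$\big|\beta\cdot\Phi_{\nu_w}(0)+b-c_w(\theta)\big|\le\eta,\qquad \eta=(11\cdot4^r\Lambda)^D\varepsilon.\tag{6}$$

The vectors $\Phi_{\nu_w}(0)$ depend only on the frozen weights and the patterns. For a tuple $\boldsymbol\nu=(\nu_w)_w$, let $V_{\boldsymbol\nu}\subset\mathbb R^R$ be the space of all vectors $(\beta\cdot\Phi_{\nu_w}(0)+b)_w$, as $b$ and the free entries of $\beta$ vary. Its dimension is at most $R-1$. There are at most $\Lambda^R$ such spaces.

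*Step 4: conclusion.* For each tuple, fix a vector $\gamma_{\boldsymbol\nu}$ orthogonal to $MV_{\boldsymbol\nu}$ with $\|\gamma_{\boldsymbol\nu}\|_1=1$. Put
$$P_{\boldsymbol\nu}(z)=\gamma_{\boldsymbol\nu}\cdot(1,z,\dots,z^{R-1}).$$
By (5) and (6), every $z\in[0,1]$ satisfies $|P_{\boldsymbol\nu}(z)|\le2\eta$ for some tuple. So one of these inequalities holds on a set of measure at least $\Lambda^{-R}$. A second application of Lemma 6.1 gives
$$1\le2\,(11\Lambda^R)^R\,(11\cdot4^r\Lambda)^D\varepsilon<(44^r\Lambda)^{R^2+D}\varepsilon=1 .$$
This contradiction proves the theorem. ∎

To obtain the last assertion of Remark 3.11, let a pattern of a softmax encoder record only the states of its ReLUs. There are finitely many patterns, and each $\Phi_\nu$ is real analytic on $\mathbb R^n$. If $\mathcal C=f_\theta$ on $[0,1]$, the identity theorem gives (6) with $\eta=0$. In Step 4, the interval $[0,1]$ would then be covered by the zeros of finitely many nonzero polynomials, which is impossible.

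**Proof of Theorem 3.12.** For the first assertion, fix a program for $f\in\mathcal G(d,s,r)$. Form a complete binary tree of depth $r$ by replacing the ReLUs, in order, by either the zero map or the identity. An inner node $v$ carries the argument $h_v$ of the next ReLU, and a leaf $w$ carries the resulting output $Q_w$. All these polynomials lie in $\mathcal G(d,s,0)$. We have $f(x)=Q_w(x)$ whenever the path to $w$ takes the identity only where $h_v(x)\ge0$ and the zero map only where $h_v(x)\le0$.

At each inner node, define
$$(A_v,B_v)=\begin{cases}(h_v,\ 0),&h_v(0)=0,\\ (0,\ 1-h_v/h_v(0)),&h_v(0)\ne0.\end{cases}$$
Both polynomials lie in $\mathcal G(d,s,0)$ and vanish at $0$. The bit $\chi(A_v)+\chi(B_v-1)$ equals $\chi(h_v)$ if $h_v(0)\le0$, and it equals $\chi(-h_v)$ if $h_v(0)>0$. In the first case give the label $1$ to the identity branch, and in the second case to the zero branch. Label the other branch $0$, and name each node by the labels on its path.

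Following the bits then leads to a leaf $w$ with $f(x)=Q_w(x)$. The indicator $\pi_w$ of reaching $w$ is a product of bits and their complements, and the form of this product does not depend on $f$. Thus
$$f=\sum_w\pi_w\,\big(Q_w-Q_w(0)\big)+\sum_wQ_w(0)\,\pi_w .$$

There are fewer than $3\cdot2^r$ polynomials $A_v$, $B_v$ and $Q_w-Q_w(0)$. By Lemma 3.3, each is $\Psi$ evaluated on its own group of tokens. Pad the number of tokens to a power of two. By Lemma 3.1, fixed blocks compute the first sum and every $\pi_w$. The readout combines them with $2^r+1$ weights. The total number of free parameters is $O(2^rds(s+d))$.

For the second assertion, note that $3|y|+\theta_ky-1\ge y$ when $y\ge1/2$. If $x\in[0,1/4]$, all $y_k$ in (2) are therefore at least $1/2$. On this interval $f_\theta(x)=f_\theta(0)+\lambda x$ for some $\lambda=\lambda(\theta)$.

Use the tokens $x,\theta_1x,\dots,\theta_rx,\lambda x$, padded to a power of two. With $2J+O(r)$ multiplications, fixed blocks compute
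$$\tilde\theta_k=\theta_kx\prod_{j=0}^{J-1}\big(1+(1-x)^{2^j}\big)=\theta_k\big(1-(1-x)^{2^J}\big).$$
For $x\in[1/4,1]$, we have $\tilde\theta_k\in[0,1]$ and $|\tilde\theta_k-\theta_k|\le(3/4)^{2^J}$.

Put $\kappa=\chi(x-1/4)$. A further $O(r)$ blocks write the two entries
$$\kappa f_{\tilde\theta}(x)+(1-\kappa)\lambda x\qquad\text{and}\qquad1-\kappa .$$
Give them the readout weights $1$ and $f_\theta(0)$, and let $b=0$. The output is exact on $[0,1/4]$. The map $(\theta,x)\mapsto f_\theta(x)$ is Lipschitz on $[0,1]^{r+1}$, so the error on the rest of $[0,1]$ is at most $C_r(3/4)^{2^J}$. The free parameters are $r+2$ entries of $F$, two entries of $\beta$, and $b$. ∎

## 7 Conclusion

We have studied the cost of leaving the encoder blocks untrained in the model of [3]. In fixed dimension, targets with $s$ multiplications need $\Theta(s^2)$ free parameters, while ReLU networks with $r$ units need $\Theta(2^r)$. A trained bias in the pre-processing removes the exponential cost.

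Several questions remain. First, our bounds for polynomials differ by a factor $d$ when the dimension grows. Second, for programs with both kinds of operations, we do not know how the two costs in Remark 3.13 combine. Third, normalizing the rows of $F$ costs a factor equal to the degree in our construction, and we do not know whether this is necessary. Finally, our results concern representation only, and it is open whether gradient methods can find the matrix $F$ of Lemma 3.3.
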